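\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\pre}{\operatorname{pre}}

\begin{document}
\title{Fairly Allocating Goods to Restricted Additive Agents in Parallel:\\ A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Garg and Psomas: for restricted additive agents and a fixed number $t$ of distinct item values, an EF1 and Pareto optimal allocation can be found in \textit{RNC}$^2$. The proof matches their time and processor bounds for every fixed $t$. It needs no exponential weights, and its only exchange step moves one good to a vacant slot. A separate, longer argument from the same idea removes the dependence on $t$ from both bounds, which places the problem in \textit{RNC}$^2$ for all restricted additive valuations. Time bounds count an arithmetic operation on values as one step.
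\end{abstract}

\section{Introduction}

The standard procedures for dividing indivisible goods hand them out one at a time, and it is seldom clear how additional processors could speed them up. Garg and Psomas~\cite{GP} began the study of this question. Their main positive result concerns $n$ \emph{restricted additive} agents and $m$ goods: each good $g$ has an inherent value $v(g)$, and each agent values it at either $v(g)$ or $0$. The goal is an allocation that is envy-free up to one good (EF1) and Pareto optimal (PO).

\begin{theorem}[Garg and Psomas~\cite{GP}]\label{thm:GP}
For restricted additive agents with $t$ distinct inherent values, a randomized parallel algorithm finds an EF1 and PO allocation in time $O(\log^2(mn))$ with $O(m^{5.5+t}n^{5.5})$ processors.
\end{theorem}

Their proof encodes a run of Round-Robin as one weighted matching, whose weights grow by a factor of $m$ from each value to the next. An exchange of two goods, with an estimate comparing weights of different orders, shows that an agent likes her good from round $c$ at least as much as anyone's good from round $c+1$. Summing over the rounds gives EF1. In this paper we prove the theorem without these three steps.

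\subsection{Our contribution}

We treat each bundle as a list. For EF1, it is enough that whenever an agent wants a good $g$, she likes her own bundle at least as much as the goods listed before $g$. In Section~\ref{sec:simple} we enforce this for all goods of one value at once, by matching them to slots that start as early as possible. The analysis never compares the values of two goods, and the values may be processed in any order. The only result it cites is the parallel matching algorithm of~\cite{MVV}, which is also the subroutine in~\cite{GP}.

This algorithm takes time $O(t\log^2(mn))$ and uses $O(m^{5.5+\min\{t,2\}}n^{5.5}\log 2t)$ processors. It proves Theorem~\ref{thm:GP} for every fixed $t$, with fewer processors once $t\ge3$. Fixed $t$ is the setting in which the theorem is introduced in~\cite{GP} and quoted in~\cite{GHHK}. It is also the setting of the original proof, which uses weights up to $m^t$ together with a time bound for polynomially bounded weights. Section~\ref{sec:simple} is therefore a complete replacement for that proof.

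Section~\ref{sec:general} goes further, at the price of a longer argument. With the same sufficient condition, we obtain time $O(\log^2(mn))$ and $O(m^{12.5}n^{5.5}\log m)$ processors for all restricted additive instances, however many values they have. Consequently Theorem~\ref{thm:GP} holds even when $t$ grows with the input, with absolute constants in both bounds. Combined with the recent deterministic matching algorithm of~\cite{CGGRT}, this also gives an \textit{NC} algorithm for restricted additive agents, which answers a question from the conclusion of~\cite{GP}.

\subsection{Related work}

The closest work is~\cite{GP}, from which we keep the idea of matching goods to copies of agents. Gowda et al.~\cite{GHHK} give parallel EF1 algorithms for other classes of additive instances, including an \textit{NC} algorithm for constantly many agents and a randomized algorithm of depth $\tilde O(m/n)$ based on repeated matchings.

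Sequentially, the restricted additive case is solved by giving each good to a poorest agent who wants it; see Camacho et al.~\cite{CFPT} and Akrami, Rezvan and Seddighin~\cite[Theorem~7.3]{ARS}. This is a form of Graham's list scheduling~\cite{Graham}. Our sufficient condition is the invariant behind that rule, and our first algorithm is a batched version of it.

The matching tools are classical. Balancing unit jobs is the semi-matching problem~\cite{HLLT}. Vertex-weighted matching, where only the order of the weights matters, was placed in \textit{RNC} in~\cite{KUW}. Section~\ref{sec:general} uses the matching formulation of total completion time due to Horn~\cite{Horn} and to Bruno, Coffman and Sethi~\cite{BCS}. It also matches one good to each agent at the outset and later rematches some goods; similar steps appear in approximation algorithms for Nash welfare~\cite{GKK}.

\section{Preliminaries}

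There are $n$ agents and $m\ge2$ goods. Valuations are additive, with $v_i(g)\in\{0,v(g)\}$, and we write $v(S)=\sum_{g\in S}v(g)$. Agent $i$ \emph{wants} $g$ if $v_i(g)>0$. A good that nobody wants can be given to anyone without changing the value of any bundle, so we assume that every good is wanted.

An \emph{allocation} is a partition $(X_1,\dots,X_n)$ of the goods. It is \emph{EF1} if, whenever $v_i(X_j)>v_i(X_i)$, some $g\in X_j$ satisfies $v_i(X_j\setminus\{g\})\le v_i(X_i)$. It is \emph{PO} if no allocation makes some agent better off and no agent worse off.

\paragraph{Parallel computation.}
As in~\cite{GP}, we use the randomized CREW PRAM and count an arithmetic operation or a comparison on values as one step. A randomized algorithm must succeed with probability at least $1/2$. In this model, \textit{RNC}$^2$ means time $O(\log^2(mn))$ with polynomially many processors.

\subsection{Useful parallel primitives}

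\textbf{Ranks.} The \emph{rank} of a number in a list is the number of distinct smaller entries. Sums, sorting and ranks for $N$ numbers take time $O(\log^2N)$ with $O(N)$ processors~\cite{JaJa}.

\medskip\noindent
\textbf{Assignments.} An \emph{assignment} in a bipartite graph is a matching that covers the left side. To find one of minimum cost, pad the left side with dummy vertices, joined to all right vertices at cost $0$, until the sides have equal size. Then apply the following result, which we quote with the bounds used in~\cite{GP}.

\begin{theorem}[Mulmuley, Vazirani and Vazirani~\cite{MVV}]\label{thm:MVV}
Suppose a graph on $O(N)$ vertices has a perfect matching and integer edge costs in $[0,W]$, where $1\le W\le N^{O(1)}$. Then a minimum-cost perfect matching can be found, with probability at least $1/2$, in time $O(\log^2N)$ with $O(N^{5.5}W)$ processors.
\end{theorem}

We always take $N=mn$. Running $r$ copies at once and keeping the cheapest valid output lowers the failure probability to $2^{-r}$.

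\section{EF1 + PO for a fixed number of values}\label{sec:simple}

We build each bundle $X_i$ as a list of goods that $i$ wants. Her \emph{load} is $\ell_i=v(X_i)=v_i(X_i)$. For an allocated good $g$, let $\pre(g)$ be the set of goods before it in its list, and let $s(g)=v(\pre(g))$ be its \emph{start time}. Call $g$ \emph{safe} if
\[
v_i(\pre(g))\le \ell_i\qquad\text{for every agent $i$ who wants $g$.}
\]
In particular, $g$ is safe if $s(g)\le\ell_i$ for all these agents. A safe good stays safe when goods are appended to the lists.

\begin{lemma}\label{lem:safe}
If all goods are allocated and safe, the allocation is EF1 and PO.
\end{lemma}

\begin{proof}
Every good goes to an agent who wants it, so the sum of utilities is as large as possible. This implies PO. If $i$ wants nothing in $X_j$, she does not envy $j$. Otherwise, let $g$ be the last good in $X_j$ that she wants. Then $v_i(X_j\setminus\{g\})=v_i(\pre(g))\le\ell_i$.
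\end{proof}

Algorithm~\ref{alg:simple} has one phase for each value. The assignment it asks for exists, because there are at most $m$ goods and each is adjacent to at least $m$ slots.

\begin{algorithm}[ht]
\caption{Allocating One Value at a Time}\label{alg:simple}
\begin{algorithmic}[1]
\State Start with empty lists.
\For{each of the $t$ inherent values $x$, in any order}
  \State Let $h_i$ be the current load of $i$. For $0\le c<m$, create a slot $(i,c)$ with \emph{time} $h_i+cx$.
  \State Join each good of value $x$ to all slots of the agents who want it.
  \State Let the cost of an edge be the rank of its slot's time among all slot times.
  \State Find a minimum-cost assignment of these goods to slots.
  \State Append each agent's new goods to her list, in slot order.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:phase}
Every good is safe at the end of its phase.
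\end{lemma}

\begin{proof}
Let $g$ be assigned to slot $(j,c)$, so that $s(g)\le h_j+cx$. Clearly $s(g)\le\ell_j$. Suppose $i\ne j$ wants $g$ and receives $a$ goods in this phase. Then $a<m$, and one of the slots $(i,0),\dots,(i,a)$ is vacant. Moving $g$ there cannot lower the cost, so $s(g)\le h_j+cx\le h_i+ax=\ell_i$.
\end{proof}

It remains to count time and processors.

\begin{theorem}\label{thm:simple}
For restricted additive agents with $t$ distinct inherent values, Algorithm~\ref{alg:simple} finds an EF1 and PO allocation, with probability at least $1/2$, in time $O(t\log^2(mn))$ with $O(m^{5.5+\min\{t,2\}}n^{5.5}\log 2t)$ processors.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:safe} and~\ref{lem:phase} give correctness. When a phase begins, fewer than $m$ agents have positive load, so there are at most $m^2$ distinct slot times. In the first phase there are only $m$. Apply Theorem~\ref{thm:MVV} in each phase with $W=m^{\min\{t,2\}}$ and $\lceil\log_2 2t\rceil$ copies. Each of the $t$ phases then fails with probability at most $1/(2t)$.
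\end{proof}

Since $m\ge2$, the processor bound is always $O(m^{5.5+t}n^{5.5})$. This completes the proof of Theorem~\ref{thm:GP} for every fixed $t$.

\section{EF1 + PO for an unbounded number of values}\label{sec:general}

In this section we remove the dependence on $t$. We first show that a batch may contain goods of different values, as long as all quantities involved are within a polynomial factor of a common scale. We then split an arbitrary instance into two groups of independent batches of this kind.

Within a batch, we approximately minimize the sum of the start times. After that, only the last good of a list can start too late, and one exact rematching repairs those goods.

\begin{lemma}\label{lem:batch}
Let $u>0$, and let $P$ be a set of agents with current loads $h_i\le m^5u$. Let $B$ be a set of unallocated goods with values in $[u,m^2u]$, each wanted by someone in $P$. Then $B$ can be appended to the lists of $P$ so that $s(g)\le\ell_i$ whenever $i\in P$ wants $g\in B$. This takes at most $|P|+2$ assignment problems with $W=O(m^6)$, solved in three parallel rounds.
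\end{lemma}

\begin{proof}
Rescale so that $u=1$. Give each $i\in P$ slots $(i,c)$ for $0\le c<m$, now counted from the \emph{end} of her list. If $i$ wants $g\in B$, join $g$ to $(i,c)$ at cost $h_i+c\,v(g)$. Write $\Phi(\alpha)$ for the cost of an assignment $\alpha$, and $\Phi^*$ for the minimum cost.

An assignment has a \emph{gap} if some slot $(i,c)$ is vacant while $(i,c+1)$ is occupied. Moving that good to $(i,c)$ saves at least $1$, so such an assignment costs at least $\Phi^*+1$. Assignments without gaps correspond to the ways of appending $B$, where the good in $(i,c)$ is followed by $c$ others. That good delays each of them by its value, so for these assignments $\Phi=\sum_{g\in B}s(g)$.

\emph{Round 1: approximate minimization.} Round each edge cost down to a multiple of $1/(5m)$, using binary search, and call the resulting objective $\Psi$. Then $\Psi\le\Phi\le\Psi+1/5$, and multiplying the rounded costs by $5m$ gives integers of size $O(m^6)$. Compute an assignment $\sigma$ that minimizes $\Psi$. Call $\alpha$ \emph{cheap} if $\Psi(\alpha)\le\Psi(\sigma)+1/5$. Since $\Psi(\sigma)\le\Phi^*$, we have
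\begin{equation}\label{eq:cheap}
\Phi(\alpha)\le\Phi(\sigma)\quad\Longrightarrow\quad\alpha\text{ is cheap}\quad\Longrightarrow\quad\Phi(\alpha)\le\Phi^*+2/5.
\end{equation}
In particular, cheap assignments have no gaps.

\emph{Round 2: bundle sizes.} Let $b_i$ be the least number of goods that $i$ receives in a cheap assignment. We claim that
\begin{equation}\label{eq:sizes}
\text{every cheap assignment gives $i$ either $b_i$ or $b_i+1$ goods.}
\end{equation}
Otherwise, there are cheap assignments $\alpha$ and $\beta$ such that the slots $(i,b_i)$ and $(i,b_i+1)$ are both occupied in $\alpha$ and both vacant in $\beta$. In the symmetric difference of $\alpha$ and $\beta$, the component of $(i,b_i)$ is an alternating path starting at that slot. It ends at a slot, since both assignments cover $B$. Every slot on it after the first is entered by an edge of $\beta$, so it avoids $(i,b_i+1)$. Swapping the edges of $\alpha$ and $\beta$ along the path gives two assignments with the same total cost as before, one of which has a gap. Hence $2\Phi^*+1\le\Phi(\alpha)+\Phi(\beta)$, contradicting~\eqref{eq:cheap}.

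We compute all the $b_i$ in parallel. Suppose $\sigma$ gives $a$ goods to $i$. If $a=0$, then $b_i=0$. Otherwise, add $1$ to the rounded cost of every edge at $(i,a-1)$ and minimize again. The new minimum is at most $\Psi(\sigma)+1/5$ exactly when some cheap assignment leaves that slot vacant. In that case $b_i=a-1$, and otherwise $b_i=a$.

\emph{Round 3: rematching.} Starting from $\sigma$, remove the last good of every agent $i$ who received $b_i+1$ goods. Let $R$ be the set of removed goods, and let $p_i$ be the load of $i\in P$ after the removal. Find a minimum-cost assignment of $R$ to distinct agents of $P$ who want them, where using agent $i$ costs the rank of $p_i$. Append these goods, and call the resulting assignment of $B$ by the name $\rho$.

The old and new assignments of $R$ differ by alternating cycles and paths. Each path joins an agent $i$ used only by the new assignment to an agent $j$ used only by the old one, and optimality gives $p_i\le p_j$. So the total start time of $R$ has not increased, and the other start times are unchanged. Thus $\Phi(\rho)\le\Phi(\sigma)$, and $\rho$ is cheap.

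Suppose that under $\rho$ some $i\in P$ wants a good $g\in B$ in the list of $j$, and $s(g)>\ell_i$. Then $i\ne j$. Moving $g$ to the end of the list of $i$ lowers $\Phi$ by $s(g)-\ell_i+c\,v(g)>0$, where $c$ goods followed $g$. By~\eqref{eq:cheap}, the result is cheap and the decrease is at most $2/5$, so $c=0$. By~\eqref{eq:sizes}, applied before and after the move, $\rho$ gives $b_j+1$ goods to $j$ and $b_i$ goods to $i$. Hence $g$ is the good of $R$ that went to $j$, agent $i$ received no good of $R$, and $p_j=s(g)>\ell_i=p_i$. Giving $g$ to $i$ would have lowered the cost in Round~3, a contradiction.
\end{proof}

To form the batches, Algorithm~\ref{alg:general} first gives each agent at most one good. The value of that good determines her final load up to a factor of $m$.

\begin{algorithm}[ht]
\caption{Allocating Goods with Arbitrarily Many Values}\label{alg:general}
\begin{algorithmic}[1]
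\State Join each agent to the goods she wants and to $n$ dummy goods of value $0$. Let an edge to $g$ cost the rank of $-v(g)$. Find a minimum-cost assignment of the agents, and let $\tau_i$ be the value of the good matched to $i$. Discard the dummies.
\State Call an unmatched good $g$ \emph{small} if $v(g)\le\tau_i/m$ for every $i$ who wants it. Give each small good to any agent who wants it. Start each list with its small goods, followed by the agent's matched good, if she has one.
\State Among the values of the remaining goods, let $u_1$ be the least, and let $u_{k+1}$ be the least that is at least $m^2u_k$, for as long as one exists. Let $B_k$ be the set of remaining goods with values in $[u_k,m^2u_k)$, and let $P_k=\{i: u_k\le\tau_i<m^4u_k\}$.
\State Apply Lemma~\ref{lem:batch} to $(u_k,P_k,B_k)$ for all odd $k$ in parallel, and then for all even $k$ in parallel.
\end{algorithmic}
\end{algorithm}

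\begin{lemma}\label{lem:general}
Algorithm~\ref{alg:general} is well defined, and it ends with all goods allocated and safe.
\end{lemma}

\begin{proof}
If $i$ wants a good $g$ left unmatched in Step~1, then $v(g)\le\tau_i$, since otherwise she could switch to $g$ at lower cost. So from the end of Step~2 onwards,
\[
\tau_i\le\ell_i\le m\tau_i.
\]
A good $g$ placed in Step~2 is preceded only by small goods. Therefore $v_i(\pre(g))\le m\cdot\tau_i/m\le\ell_i$ for every $i$, and $g$ is safe.

The sets $B_k$ partition the remaining goods. Since $u_{k+2}\ge m^4u_k$, the sets $P_k$ with indices of the same parity are disjoint, so simultaneous applications of Lemma~\ref{lem:batch} do not interact. Loads in $P_k$ are below $m^5u_k$. A good $g\in B_k$ is not small, so it is wanted by some agent $j$ with
\[
u_k\le v(g)\le\tau_j<m\,v(g)<m^3u_k .
\]
This agent lies in $P_k$. Hence Lemma~\ref{lem:batch} applies, and it gives $s(g)\le\ell_i$ for every $i\in P_k$ who wants $g$. An agent $i\notin P_k$ who wants $g$ has $\tau_i\ge v(g)\ge u_k$, and therefore $\tau_i\ge m^4u_k$. For her,
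\[
s(g)\le\ell_j\le m\tau_j<m^4u_k\le\tau_i\le\ell_i .
\]
So $g$ is safe once its batch has been placed, and it remains safe afterwards.
\end{proof}

\begin{theorem}\label{thm:general}
For restricted additive agents with any number of inherent values, Algorithm~\ref{alg:general} finds an EF1 and PO allocation, with probability at least $1/2$, in time $O(\log^2(mn))$ with $O(m^{12.5}n^{5.5}\log m)$ processors.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:safe} and~\ref{lem:general} give correctness. For Step~3, sort the values and let each point to the least value that is at least $m^2$ times as large. Pointer jumping~\cite{JaJa} then lists the $u_k$ in $O(\log m)$ steps.

There are at most $m$ batches. At most $m$ agents have $\tau_i>0$, and each lies in at most two of the sets $P_k$. So the algorithm solves $O(m)$ assignment problems, in seven rounds, each with $W=O(m^6)$. Running $O(\log m)$ copies of each makes the total failure probability at most $1/2$. These calls dominate the cost, and Theorem~\ref{thm:MVV} gives the stated bounds.
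\end{proof}

\begin{corollary}
Theorem~\ref{thm:GP} holds for all $t$, with constants that do not depend on $t$.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:simple} if $t\le7$, and Theorem~\ref{thm:general} if $t\ge8$.
\end{proof}

Randomness enters only through Theorem~\ref{thm:MVV}. In a recent report, Chatterjee et al.~\cite[Theorem~1.1]{CGGRT} prove that a maximum-weight perfect matching in a bipartite graph with polynomially bounded weights can be found in \textit{NC}, that is, deterministically in polylogarithmic time with polynomially many processors. Replacing each cost $w$ by $W-w$ lets us use their algorithm in Algorithm~\ref{alg:general}. This gives the following corollary, which is our only use of their result.

\begin{corollary}
For restricted additive agents, an EF1 and PO allocation can be found in \textit{NC}.
\end{corollary}

\section{Conclusion}

For restricted additive agents, EF1 and PO follow once every good goes to an agent who wants it and starts no later than the load of any other agent who wants it. For goods of equal value, one minimum-cost matching enforces this condition, which is all that the theorem of Garg and Psomas needs for fixed $t$. Seven rounds of matchings suffice for any number of values. We have not tried to optimize the processor bound of Theorem~\ref{thm:general}. How far can it be lowered? Is there a fast parallel algorithm for this problem that avoids perfect matchings altogether?

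\begin{thebibliography}{99}

\bibitem{ARS} H.~Akrami, R.~Rezvan, and M.~Seddighin. An EF2X allocation protocol for restricted additive valuations. arXiv:2202.13676, 2022.

\bibitem{BCS} J.~Bruno, E.~G. Coffman, Jr., and R.~Sethi. Scheduling independent tasks to reduce mean finishing time. \emph{Communications of the ACM}, 17(7):382--387, 1974.

\bibitem{CFPT} F.~Camacho, R.~Fonseca-Delgado, R.~Pino P\'erez, and G.~Tapia. Generalized binary utility functions and fair allocations. arXiv:2109.08461, 2021.

\bibitem{CGGRT} A.~Chatterjee, S.~Ghosh, R.~Gurjar, R.~Raj, and T.~Thierauf. Bipartite matching is in NC. ECCC Report TR26-100, 2026.

\bibitem{GKK} J.~Garg, P.~Kulkarni, and R.~Kulkarni. Approximating Nash social welfare under submodular valuations through (un)matchings. In \emph{SODA}, 2020.

\bibitem{GP} R.~Garg and A.~Psomas. Fairly allocating goods in parallel. In \emph{AAMAS}, 2025. We refer to the 2023 version, arXiv:2309.08685.

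\bibitem{GHHK} K.~N. Gowda, D.~E. Hershkowitz, R.~Z. Huang, and G.~Kehne. Improved parallel algorithms for EF1 allocations. arXiv:2605.16791, 2026.

\bibitem{Graham} R.~L. Graham. Bounds for certain multiprocessing anomalies. \emph{Bell System Technical Journal}, 45(9):1563--1581, 1966.

\bibitem{HLLT} N.~J.~A. Harvey, R.~E. Ladner, L.~Lov\'asz, and T.~Tamir. Semi-matchings for bipartite graphs and load balancing. \emph{Journal of Algorithms}, 59(1):53--78, 2006.

\bibitem{Horn} W.~A. Horn. Minimizing average flow time with parallel machines. \emph{Operations Research}, 21(3):846--847, 1973.

\bibitem{JaJa} J.~J\'aJ\'a. \emph{An Introduction to Parallel Algorithms}. Addison-Wesley, 1992.

\bibitem{KUW} R.~M. Karp, E.~Upfal, and A.~Wigderson. Constructing a perfect matching is in random NC. \emph{Combinatorica}, 6(1):35--48, 1986.

\bibitem{MVV} K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7(1):105--113, 1987.

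\end{thebibliography}
\end{document}
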